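# Sharp Convergence Exponents for Risk Dynamics in Trade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who trade in random groups to reduce smooth risk measures are known to approach equilibrium at rate $O(1/t)$ on any connected network. We show that convergence is faster, and that the improvement is governed by the largest $j$ such that any $j$ agents can meet. With $d\ge j$ securities and no strong convexity, the expected surplus is $o(1/t)$ from every start. For each $\beta>1$ it is $O(t^{-\beta})$, unless the equilibrium price lies in a set of Hausdorff dimension at most $d-2j/(\beta+1)$. It decays geometrically at almost every price, and it is $o(t^{-(j+1)})$ on average over prices. We prove that these exponents and dimensions are optimal on every such network. Only a connected set of intermediaries needs to be smooth, whereas with differentiability alone convergence can be logarithmic. In a prediction market, clearing $j$ traders at a time raises the average-case exponent to exactly $j+1$.

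## 1 Introduction

A decentralized market reallocates risk through many small trades, each involving only the agents who happen to meet. How quickly such a market settles is a basic question both in economics and in distributed optimization.

We study it in the model of Frongillo and Reid (2014). Each agent holds a portfolio of contingent securities and evaluates it with a convex risk measure. In each round a random group meets and minimizes its combined risk. Progress is measured by the *surplus*, the total risk that further trade could still remove. The main theorem of that paper bounds the expected surplus after $t$ rounds by $O(1/t)$ for every connected network, and its authors ask whether the rate can be improved, perhaps to a geometric one. Several further questions follow. Does slow convergence actually occur, and if so, how often? Can the network change the exponent, or only the constant? Which agents need well-behaved risk measures?

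The later work we know of obtains faster rates by assuming curvature or by changing the algorithm. Frongillo and Reid (2015) prove $O(1/t)$ under an explicit smoothness assumption, and a geometric rate under strong convexity. Dudík et al. (2017) bound the local geometric rate of a prediction market with exponential-utility traders and a nondegenerate $C^3$ cost function. Necoara, Nesterov, and Glineur (2017) show that larger groups improve the constant in the $O(1/t)$ bound. Necoara and Takáč (2021) treat general subspaces and reach $O(1/t^2)$ by adding momentum, which takes the method outside the class of trade dynamics.

Two other lines of work anticipate parts of our result. Lee and Wright (2019) sharpen $O(1/t)$ to $o(1/t)$ for gradient and coordinate gradient steps. It is also a known principle that almost every linear perturbation of a convex problem is well behaved, because the conjugate is regular almost everywhere; see Drusvyatskiy and Lewis (2011). Neither addresses how the exponent depends on the network.

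We make three contributions. First, we define the *order* $j$ of a trade dynamic and prove the following rates for a market with $d\ge j$ securities, without any curvature assumption (Theorem 1).

| Equilibrium price | Expected surplus |
|---|---|
| every price | $o(1/t)$ |
| outside a set of dimension at most $d-\frac{2j}{\beta+1}$ | $O(t^{-\beta})$ |
| outside a set of volume $O(s^{-j})$ | $O(e^{-t/s})$ |
| random, with bounded density | $o(t^{-(j+1)})$ |

Second, we show that every row is sharp on every network whose largest order is $j$ (Theorem 2). Thus the geometric rate that Frongillo and Reid asked about holds at almost every price, and we determine how large the exceptions can be. Third, we clarify the role of smoothness. The 2014 theorem is stated for differentiable risks, and in that generality it fails (Proposition 1). Our rates require smoothness only of a connected set of intermediaries.

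## 2 Setting

Let $\Omega$ be a finite outcome set and let $\phi:\Omega\to\mathbb R^d$ list the payoffs of $d\ge1$ securities. We keep cash separate, and assume that $1,\phi_1,\dots,\phi_d$ are linearly independent. Then $\Pi=\mathrm{conv}\,\phi(\Omega)$ has a nonempty interior $U$, whose points we call *prices*. We write $|\cdot|$ for the Euclidean norm, $B(\pi,r)$ for an open ball, $P_V$ for orthogonal projection onto $V$, and $g^*$ for the convex conjugate of $g$.

### 2.1 Risk Measures

A position has the form $\zeta-x\cdot\phi$, where $\zeta\in\mathbb R$ is cash and $x\in\mathbb R^d$ is a *liability*. By cash invariance, agent $i$ assigns it a risk $f_i(x)-\zeta$. With signs chosen so that prices lie in $\Pi$, the axioms of Frongillo and Reid (2014) amount to the following, which we assume throughout:

- $f_i$ is differentiable and strictly convex, with $f_i(0)=0$;
- the closure of $\nabla f_i(\mathbb R^d)$ is $\Pi$.

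Monotonicity follows because the gradients lie in $\Pi$. We call agent $i$ *smooth* if $\nabla f_i$ is locally Lipschitz.

The *penalty* of agent $i$ is $\alpha_i=f_i^*$. A closed convex function is of *Legendre type* if it is differentiable and strictly convex on the nonempty interior of its domain and has no subgradients elsewhere. This class is closed under conjugation, and the gradients of a conjugate pair are inverse homeomorphisms between the interiors of their domains (Rockafellar 1970, Theorems 26.1 and 26.5). In particular $\nabla\alpha_i:U\to\mathbb R^d$ is the inverse of $\nabla f_i$.

### 2.2 Agents and Equilibrium

There are $N\ge2$ agents. The *market penalty* $\alpha=\sum_i\alpha_i$ is again of Legendre type and has bounded domain. Its conjugate, the *market risk* $f=\alpha^*$, is therefore finite, differentiable and strictly convex.

At an allocation $x=(x_1,\dots,x_N)$, agent $i$ has price $\pi_i=\nabla f_i(x_i)$. The *equilibrium price* and *equilibrium allocation* are
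$$\pi^*(x)=\nabla f\Big(\sum_i x_i\Big),\qquad x_i^*=\nabla\alpha_i(\pi^*(x)).$$
We have $\sum_ix_i^*=\sum_ix_i$, and equilibrium prices correspond one-to-one to total liabilities. The *surplus* is $\Phi(x)=\sum_i\big(f_i(x_i)-f_i(x_i^*)\big)$.

It will be convenient to center the penalties at a price $\pi\in U$. Let
$$G_i(h)=\alpha_i(\pi+h)-\alpha_i(\pi)-\langle\nabla\alpha_i(\pi),h\rangle,\qquad G=\sum_iG_i .$$
For $\pi=\pi^*(x)$, conjugation gives $G_i^*(y)=f_i(x_i^*+y)-f_i(x_i^*)-\langle\pi,y\rangle\ge0$, and hence
$$\Phi(x)=\sum_iG_i^*(x_i-x_i^*).\tag{1}$$
In the same way, $G^*(y)=f(\nabla\alpha(\pi)+y)-f(\nabla\alpha(\pi))-\langle\pi,y\rangle$.

## 3 Trade Dynamics

Cash transfers have no effect on prices or on the surplus, so we follow only the liabilities.

**Definition 1** (Frongillo and Reid 2014). A *trade dynamic* consists of a family $\mathcal S$ of groups $S\subseteq[N]$ with probabilities $p_S>0$. In each round a group $S$ is drawn independently, and its members minimize $\sum_{i\in S}f_i(x_i)$ while keeping $\sum_{i\in S}x_i$ fixed. The dynamic is *connected* if the hypergraph $([N],\mathcal S)$ is.

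Write $x^t$ for the allocation after $t$ rounds and $\Delta_t=\Delta_t(x^0)=\mathbb E\,\Phi(x^t)$. Trades preserve $\pi^*$ and never increase $\Phi$. If $\Gamma(x)$ is the largest reduction in risk available to a single group of $\mathcal S$, then
$$\mathbb E[\Phi(x^{t+1})\mid x^t]\le\Phi(x^t)-p_{\min}\Gamma(x^t),\qquad p_{\min}=\min_Sp_S.\tag{2}$$

Connectedness alone gives no polynomial rate, because an inflexible intermediary can obstruct trade.

**Proposition 1.** *There is a connected trade dynamic with three agents and one security for which every trajectory satisfies $\Phi(x^t)\ge c/\log^2t$ for some $c>0$ and all large $t$.*

*Proof.* Take $\Pi=[-1,1]$ and the groups $\{1,2\}$ and $\{2,3\}$. Let $\xi$ be an odd, increasing, 1-Lipschitz bijection of $\mathbb R$ with $\xi(u)=e^{-1/u}$ on $(0,1]$. Set $f_1=f_3=\log\cosh$ and $f_2'=\tanh\circ\,\xi^{-1}$. Start from $x^0=(1,0,-1)$, so that $x^*=0$.

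Let $y_t=\max(|x_1^t|,|x_3^t|)$. After a trade, agent 2 has the same price as its partner, so $|x_2^t|\le\xi(y_t)$ for all $t$. The liabilities sum to zero, so both $|x_1^t|$ and $|x_3^t|$ are at least $y_t-\xi(y_t)$. One of them is unchanged by the next trade, which gives $y_{t+1}\ge y_t-\xi(y_t)$.

Since $u-\xi(u)$ is nondecreasing, induction yields $y_t\ge u-t\xi(u)$ for every $u\in(0,1]$. Taking $u=1/(2\log t)$ gives $y_t\ge 1/(2\log t)-1/t$. Finally, $\Phi(x^t)\ge\log\cosh y_t$. ∎

Theorem 5 of Frongillo and Reid (2014) therefore needs the smoothness hypothesis that appears in their 2015 paper. The earlier proof infers strong convexity of the penalties from strict convexity on a compact set, and this step is invalid. We will use a weaker hypothesis, which also records how many agents can be brought together.

**Definition 2.** Let $M$ be the set of smooth agents. A trade dynamic has *order $j$* if

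1. the sets $S\cap M$, for $S\in\mathcal S$, form a connected hypergraph on $M$;
2. every set of at most $j$ agents lies in some group that meets $M$.

When all agents are smooth, every connected dynamic has order 1. Bilateral trade on the complete graph then has order 2, and trade in arbitrary groups of size $j\ge2$ has order $j$. Brokers and group sizes have long been used in exchange theory to decide whether groupwise optimality implies Pareto optimality (Madden 1975; Goldman and Starr 1982). Here they will determine the rate.

## 4 Rates via Widths

The usual analysis of coordinate descent bounds the progress per step using the radius of a level set. We will see that a dynamic of order $j$ can disregard the $j-1$ longest directions of that set. The argument has three steps:

1. Bound the progress per trade using only the $j$-th width of a level set.
2. Show that a large $j$-th width forces a certain fixed measure to concentrate near the equilibrium price.
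3. Bound the set of prices at which a measure can concentrate.

For $\pi\in U$ and $\varepsilon>0$, let $K(\pi,\varepsilon)=\{y:G^*(y)\le\varepsilon\}$. This is a compact convex neighborhood of $0$. Since $G\ge G_i$, we have $G^*\le G_i^*$, so (1) gives
$$x_i-x_i^*\in K(\pi^*(x),\Phi(x))\quad\text{for all }i.\tag{3}$$

**Definition 3.** Put $V_0=\{0\}$. For $l=1,2,\dots$, choose a point $y_l\in K(\pi,\varepsilon)$ farthest from $V_{l-1}$, and let $V_l=\mathrm{span}(y_1,\dots,y_l)$. The *$l$-th width* is $w_l(\pi,\varepsilon)=\mathrm{dist}(y_l,V_{l-1})$.

Ties may be broken arbitrarily. We have $w_1\ge\dots\ge w_d>0=w_{d+1}$.

For the rest of this section, fix a compact set $X$ of initial allocations and let $Q=\pi^*(X)$. Choose $\delta>0$ so that the closed $\delta$-neighborhood $Q_\delta$ of $Q$ lies in $U$. We only need $\pi\in Q$ and $\varepsilon\le\max_X\Phi$.

Each $y\in K(\pi,\varepsilon)$ satisfies $\delta|y|\le\varepsilon+\max_{|h|=\delta}G(h)$, so all these sets lie in a ball of some radius $R$ about $0$. Moreover $G^*(y)$ is jointly continuous in $(\pi,y)$ and positive for $y\ne0$. By compactness,
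$$\sup_{\pi\in Q}w_1(\pi,\varepsilon)\to0\quad\text{as }\varepsilon\to0.\tag{4}$$

By (3), the liabilities reachable from $X$ form a bounded set. Let $L\ge1$ be a Lipschitz constant for the gradients of the smooth agents on a ball that contains this set with margin $(d+1)R+\mathrm{diam}\,\Pi$. Positive constants $c,C$ may depend on the market, the dynamic and $X$, and may change from line to line.

### 4.1 Progress per trade

We first note that smooth agents nearly agree on the price when $\Gamma$ is small. Suppose $i,i'\in M$ share a group. Moving the liability $(\pi_i-\pi_{i'})/(2L)$ from $i$ to $i'$ lowers their risk by at least $|\pi_i-\pi_{i'}|^2/(4L)$. Following a path in $M$, we obtain
$$|\pi_i-\pi_{i'}|\le2N\sqrt{L\,\Gamma(x)}\quad\text{for all }i,i'\in M.\tag{5}$$

The next lemma uses the conformal decomposition of Rockafellar (1969), which Tseng and Yun (2009) applied to coordinate descent. We decompose only along the long directions of $K$, and let smooth agents absorb the remainder.

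**Lemma 1.** *Let the dynamic have order $j\le d+1$, and let $x$ be reachable from $X$, with $\varepsilon=\Phi(x)>0$. For $w=w_j(\pi^*(x),\varepsilon)$,*
$$\Gamma(x)\ge\frac{\varepsilon^2}{4N^2\,(\varepsilon+4N^2Lj^2w^2)}.$$

*Proof.* Put $u_i=x_i^*-x_i$ and $V=V_{j-1}$. Then $\sum_iu_i=0$, and $\mathrm{dist}(u_i,V)\le w$ by (3). Consider the cone of vectors $\lambda\in\mathbb R^N_{\ge0}$ with $\sum_i\lambda_iP_Vu_i=0$. It contains the all-ones vector.

A nonzero vector of this cone with minimal support has at most $j$ nonzero entries. Otherwise the $j-1$ defining equations would have a second, independent solution on that support, and adding a suitable multiple of it would shrink the support. Starting from the all-ones vector, repeatedly choose such a minimal vector within the current support, and subtract the largest multiple that preserves nonnegativity. This gives
$$(1,\dots,1)=\lambda^1+\dots+\lambda^n,\qquad n\le N,$$
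where each $\lambda^l\in[0,1]^N$ lies in the cone and has at most $j$ nonzero entries.

Let $z^l=\sum_i\lambda_i^lu_i$. Then $P_Vz^l=0$, so $|z^l|\le jw$, and also $\sum_lz^l=0$. Choose a group that contains the support of $\lambda^l$ and a smooth agent $m_l$.

For $\tau\in(0,1]$, form $x'$ from $x$ by adding $\tau\lambda_i^lu_i$ to each $x_i$. Form $x''$ from $x$ by subtracting $\tau z^l$ from $x_{m_l}$. The midpoint of $x'$ and $x''$ is a feasible trade for the chosen group. We bound its total risk by the average of those at $x'$ and $x''$, and then use convexity at $x'$ and smoothness at $x''$. This yields
$$2\Gamma\ge\tau\sum_i\lambda_i^l\big(f_i(x_i)-f_i(x_i^*)\big)+\tau\langle\pi_{m_l},z^l\rangle-\tfrac L2\tau^2j^2w^2 .$$

Now sum over $l$. Because $\sum_lz^l=0$, we may replace $\pi_{m_l}$ by $\pi_{m_l}-\pi_{m_1}$ and apply (5):
$$\tau\varepsilon\le2N\Gamma+2N^2\tau jw\sqrt{L\Gamma}+\tfrac12NL\tau^2j^2w^2\le2N^2\big(\Gamma+L\tau^2j^2w^2\big).$$
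With $\tau=\varepsilon/(\varepsilon+4N^2Lj^2w^2)$ we have $2N^2L\tau^2j^2w^2\le\tau\varepsilon/2$. Hence $\Gamma\ge\tau\varepsilon/(4N^2)$. ∎

For order $d+1$ the width vanishes, and (2) gives geometric convergence from every start. From now on we take $j\le d$.

### 4.2 Widths at a typical price

Lemma 1 gives a fixed proportion of progress whenever $w_j^2/\varepsilon$ is bounded. To control this ratio, let $T(\pi)=\pi+\nabla\alpha(\pi)$, and define
$$\mu(E)=\mathrm{vol}\,T(E)\quad\text{for Borel }E\subseteq U.$$
As $T$ is continuous and injective, $\mu$ is a Borel measure that is finite on compact sets. It is a combination of the Hessian measures of $\alpha$ (Colesanti and Hug 2000), although we use only its definition.

The subdifferential of a convex function can have dimension $j$ only on a set of dimension at most $d-j$ (Anderson and Klee 1952). The following lemma is a quantitative relative of that fact. Its proof is in Appendix A.

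**Lemma 2.** *There are constants $\chi,A,C>0$, depending only on $d$, such that the following holds for $1\le j\le d$, $w=w_j(\pi,\varepsilon)$ and $r=A\varepsilon/w$. The set $K(\pi,\varepsilon)\cap V_j$ contains a $j$-dimensional ball of radius $2\chi w$. If $B(\pi,r)\subseteq U$, then*
$$\Big(\frac{w^2}{\varepsilon}\Big)^j\le C\,\frac{\mu(B(\pi,r))}{r^d}.\tag{6}$$

We combine this with two standard facts about a finite Borel measure $\nu$ on $\mathbb R^d$ (Mattila 1995, Theorems 2.19 and 6.9).

- *Maximal inequality.* The set where $\sup_r\nu(B(\pi,r))/r^d>s$ has volume at most $C_d\,\nu(\mathbb R^d)/s$.
- *Density theorem.* For $\gamma>0$, the set where $\limsup_{r\to0}\nu(B(\pi,r))/r^\gamma=\infty$ has $\gamma$-dimensional Hausdorff measure zero.

### 4.3 Application to trade dynamics

We can now prove our main result.

**Theorem 1.** *Consider a trade dynamic of order $j$, where $1\le j\le d$. Let $X$ be a compact set of initial allocations, and let $Q=\pi^*(X)$.*

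*(a) We have $\sup_{x^0\in X}\Delta_t(x^0)=o(1/t)$.*

*(b) For each $\beta>1$ there is a set $Z_\beta$ of prices, with $\big(d-\frac{2j}{\beta+1}\big)$-dimensional Hausdorff measure zero, such that $\Delta_t(x^0)=O(t^{-\beta})$ for every $x^0\in X$ with $\pi^*(x^0)\notin Z_\beta$.*

*(c) There is a Borel function $\kappa:Q\to(0,\infty]$ such that, for all $x^0\in X$, $t\ge0$ and $s>0$,*
$$\Delta_t(x^0)\le e^{-t/\kappa(\pi^*(x^0))}\,\Phi(x^0),\qquad\mathrm{vol}\{\kappa>s\}\le Cs^{-j}.$$
*In particular, convergence is geometric at almost every equilibrium price.*

*(d) If $x^0\in X$ is random, independent of the groups drawn, and $\pi^*(x^0)$ has a bounded density, then $\mathbb E\,\Phi(x^t)=o(t^{-(j+1)})$.*

*Proof.* Write $\pi=\pi^*(x^0)$, $\varepsilon=\Phi(x^t)$ and $w=w_j(\pi,\varepsilon)$. A state with zero surplus is absorbing. At any other state, Lemma 1 and (2) give
$$\mathbb E[\Phi(x^{t+1})\mid x^t]\le\varepsilon-\frac{c\,\varepsilon^2}{\varepsilon+w^2}.\tag{7}$$

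(a) Fix $\eta>0$. By (4) and the bound $w\le R$, there is an $A_\eta$ with $\varepsilon+w^2\le\eta+A_\eta\varepsilon$ for all relevant $\pi$ and $\varepsilon$. The function $u^2/(\eta+A_\eta u)$ is convex on $u\ge0$, so Jensen's inequality gives $\Delta_{t+1}\le\Delta_t-c\Delta_t^2/(\eta+A_\eta\Delta_t)$. As long as $\Delta_{t+1}>0$, it follows that
$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac c{\eta+A_\eta\Delta_t}.$$
Taking $\eta=1$ shows that $\Delta_t\le C/t$ on $X$. For general $\eta$, the increments are then at least $c/(2\eta)$ once $t\ge CA_\eta/\eta$. Thus $\limsup_t\,t\sup_X\Delta_t\le2\eta/c$, where $c$ does not depend on $\eta$.

For the remaining parts, let $r=A\varepsilon/w$. If $r>\delta$, then $w^2/\varepsilon=Aw/r\le AR/\delta$. If $r\le\delta$, then (6) applies. We use the two standard facts with $\nu$ the restriction of $\mu$ to $Q_\delta$.

(b) Let $\gamma=d-2j/(\beta+1)>0$, and let $Z_\beta$ be the set in the density theorem. Fix $\pi\in Q\setminus Z_\beta$, and in this part allow constants to depend on $\pi$ and $\beta$. We have $\mu(B(\pi,r))\le Cr^\gamma$ for $r\le\delta$, so in that case (6) gives
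$$w^2/\varepsilon\le Cr^{-2/(\beta+1)}\le C(w/\varepsilon)^{2/(\beta+1)}.$$
This rearranges to $w^2\le C\varepsilon^{1-1/\beta}$. As $\varepsilon$ is bounded, we obtain $\varepsilon+w^2\le C\varepsilon^{1-1/\beta}$ in both cases. By (7) and Jensen's inequality, $\Delta_{t+1}\le\Delta_t-c\Delta_t^{1+1/\beta}$. Convexity of $u^{-1/\beta}$ then gives $\Delta_{t+1}^{-1/\beta}\ge\Delta_t^{-1/\beta}+c/\beta$, as required.

(c) Let $\bar\mu(\pi)=\sup_{0<r\le\delta}\mu(B(\pi,r))/r^d$, which is lower semicontinuous. In both cases $w^2/\varepsilon\le C(1+\bar\mu(\pi)^{1/j})$. Hence, for $\kappa=C(1+\bar\mu^{1/j})$ with $C$ large, (7) gives
$$\Delta_{t+1}\le e^{-1/\kappa(\pi)}\Delta_t.\tag{8}$$
The bound on $\mathrm{vol}\{\kappa>s\}$ is the maximal inequality for large $s$, and follows from $\mathrm{vol}\,Q<\infty$ otherwise.

(d) By (8), $\Delta_{2t}(x^0)\le e^{-t/\kappa(\pi)}\sup_X\Delta_t$. The supremum is $o(1/t)$ by (a). By (c),
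$$\int_Qe^{-t/\kappa(\pi)}\,d\pi=\int_0^\infty e^{-u}\,\mathrm{vol}\{\kappa>t/u\}\,du\le Ct^{-j}.$$
This proves the claim at even times, and monotonicity covers the odd ones. ∎

The same tools give a criterion that can be checked at a given equilibrium. For $j=1$ it is the familiar local strong convexity, and each further unit of order tolerates one flat direction.

**Proposition 2.** *Let the dynamic have order $j\le d$. If the market risk $f$ is $C^2$ near $\sum_ix_i^0$, and its Hessian at that point has a kernel of dimension less than $j$, then $\Delta_t(x^0)$ decays geometrically.*

*Proof.* The range $W$ of the Hessian has dimension greater than $d-j$, so it meets $V_j$ nontrivially. By Lemma 2, $K$ contains a segment of length $4\chi w_j$ in a direction of $W$. For small $\varepsilon$, (4) and continuity of the Hessian show that the second derivative of $G^*$ along this segment is at least a fixed $c>0$. Since $0\le G^*\le\varepsilon$ on the segment, $w_j^2\le C\varepsilon$. For larger $\varepsilon$ this bound follows from $w_j\le R$. Now apply (7). ∎

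It is natural to ask whether the order is an artifact of our analysis. The next theorem shows that it is not. If some $j+1$ agents never meet, their risk measures can be chosen so that a large, slightly profitable trade requires all of them at once. The proof is in Appendix B.

**Theorem 2.** *Fix the securities and the groups and probabilities of a connected dynamic. Suppose that $1\le j\le d$ and that some $j+1$ agents lie in no common group. For each statement below, there are risks with globally Lipschitz gradients, a closed ball $Q\subset U$, and a continuous family of allocations $x^0(\pi)$ with equilibrium price $\pi\in Q$, for which the statement holds.*

*(a) For a prescribed positive sequence $\eta_t\to0$, there are infinitely many $t$ with*
$$\Delta_t(x^0(\pi_0))\ge\frac{\eta_t}t\qquad\text{and}\qquad\frac1{\mathrm{vol}\,Q}\int_Q\Delta_t(x^0(\pi))\,d\pi\ge\frac{\eta_t}{t^{j+1}},$$
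*where $\pi_0$ is the center of $Q$.*

*(b) For a prescribed $\beta>1$, the set of $\pi\in Q$ for which $\Delta_t(x^0(\pi))$ is not $O(t^{-\beta})$ has Hausdorff dimension at least $d-\frac{2j}{\beta+1}$.*

Neither the market nor the initial allocations depend on $t$. The exponent in Theorem 1(c) is also optimal, since a lighter tail would improve part (d) and contradict Theorem 2(a).

For smooth agents, this classifies all connected dynamics. Either the dynamic has order $d+1$ and always converges geometrically, or it has a largest order $j\le d$, and Theorems 1 and 2 both apply with that $j$.

## 5 Application to Prediction Markets

A market maker with a cost function behaves as a risk-based agent whose $f_i$ is that cost function (Hu and Storkey 2014; Frongillo and Reid 2014). Let agent $N$ be the market maker. In a *$j$-batch market*, each round draws $j$ traders uniformly at random, and they trade jointly with the market maker. The case $j=1$ is the usual sequential market on a star.

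**Theorem 3.** *Consider a $j$-batch market with $j\le d$, more than $j$ traders, and a smooth market maker. All conclusions of Theorem 1 hold, whether or not the traders are smooth, and they are sharp in the sense of Theorem 2. Up to a constant factor, the same upper bounds hold for the squared price error $\mathbb E|\nabla f_N(x_N^t)-\pi^*|^2$.*

*Proof.* Every group contains the market maker, and any $j$ agents share a group, so the dynamic has order $j$. No $j+1$ traders meet, so Theorem 2 applies. For the last claim, put $y=x_N-x_N^*$ and $g=\pi_N-\pi^*=\nabla G_N^*(y)$. Smoothness gives $0\le G_N^*(y-g/L)\le G_N^*(y)-|g|^2/(2L)$. By (1), $|g|^2\le2L\Phi(x)$. ∎

In particular, an ordinary sequential market has average rate $o(1/t^2)$ with no change in how traders behave. Clearing them in pairs gives $o(1/t^3)$.

**Remarks.** The spectral bounds of Frongillo and Reid (2014) for bilateral trade on the star and on the complete graph differ by a factor of two. Our results separate these networks more sharply. With $d\ge2$ and at least three smooth agents, their optimal average-case exponents are 2 and 3. In fact every connected graph other than the complete one has exponent 2, however large its spectral gap.

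Our averages are taken over the equilibrium price, which in a prediction market is the forecast that the market is trying to find. This choice matters, because $\nabla f$ can send a large set of total liabilities to a small set of prices. If only the total liability is assumed to have a bounded density, then $o(1/t)$ cannot be improved, as we show at the end of Appendix B.

## 6 Conclusions

We have replaced the $O(1/t)$ rate for trade dynamics by sharp worst-case, almost-everywhere and average-case rates. The network enters the exponents through one integer, the number of agents that can always be brought together.

Several questions remain. We have not optimized the constants, and it would be useful to know how they depend on $d$ and on the spectrum of the network. Our lower bounds let all the risk measures be chosen adversarially, so structured families of agents may do better. Finally, the analysis ignores cash, and so does not say who captures the surplus.

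## A Proof of Lemma 2

Write $K=K(\pi,\varepsilon)$ and $V=V_j$. Constants here depend only on $d$.

*A ball in $K$.* Apply Gram–Schmidt to $y_1,\dots,y_j$ to obtain an orthonormal basis $e_1,\dots,e_j$ of $V$. The matrix $Y_{ml}=\langle e_m,y_l\rangle$ is upper triangular, with $Y_{ll}=w_l$ and $|Y_{ml}|\le\mathrm{dist}(y_l,V_{m-1})\le w_m$. So $Y=\mathrm{diag}(w_1,\dots,w_j)\,Y'$, where $Y'$ has determinant 1 and entries in $[-1,1]$.

By Cramer's rule the inverse of $Y'$ is bounded, and hence $|Yu|\ge cw|u|$ for all $u$. The simplex $\mathrm{conv}(0,y_1,\dots,y_j)\subseteq K$ is the image of the standard simplex under $Y$. It therefore contains a ball of $V$ with some center $y_0$ and radius $2\chi w$, where $0<\chi\le1$. Set $A=4/\chi$.

*A bound across $V$.* Let $h\in V^\perp$ with $|h|\le\varepsilon/w$. We claim that $G(h)\le\varepsilon$. Each $y\in K$ is within distance $w$ of $V$, so $\langle y,h\rangle\le\varepsilon$. For $y\notin K$, convexity puts $\varepsilon y/G^*(y)$ in $K$, so $\langle y,h\rangle\le G^*(y)$. The claim follows from $G(h)=\sup_y\big(\langle y,h\rangle-G^*(y)\big)$ and $G^*\ge0$.

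*Gradients along $V$.* Fix such an $h$, and fix $z\in V$ with $|z-y_0|\le\chi w$. For nonzero $v\in V$, the point $z+\chi wv/|v|$ lies in $K\cap V$. Fenchel's inequality at this point gives
$$G(h+v)-\langle z,v\rangle\ge\chi w|v|-\varepsilon.$$
The left side is lower semicontinuous in $v$ and is at most $\varepsilon$ at $v=0$. It therefore has a minimizer over $V$ with $|v|\le2\varepsilon/(\chi w)$. Then $|h+v|<r$, so $G$ is differentiable at $h+v$, and $P_V\nabla G(h+v)=z$.

*Volumes.* On $B=B(\pi,r)$, define
$$\Lambda(\pi')=P_V\big(\nabla\alpha(\pi')-\nabla\alpha(\pi)\big)+P_{V^\perp}(\pi'-\pi).$$
We have shown that $\Lambda(B)$ contains every sum $z+h$ as above. Thus $\mathrm{vol}\,\Lambda(B)\ge c\,w^j(\varepsilon/w)^{d-j}$. By monotonicity of $\nabla\alpha$,
$$|\Lambda(\pi')-\Lambda(\pi'')|^2\le|\nabla\alpha(\pi')-\nabla\alpha(\pi'')|^2+|\pi'-\pi''|^2\le|T(\pi')-T(\pi'')|^2 .$$
So $\Lambda\circ T^{-1}$ is 1-Lipschitz on $T(B)$ and does not increase volume. We conclude that
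$$\mu(B)\ge\mathrm{vol}\,\Lambda(B)\ge c\,(w^2/\varepsilon)^j(\varepsilon/w)^d,$$
which is (6). ∎

## B Proof of Theorem 2

We first build markets in which one direction of trade is slow. We then show that trajectories cannot avoid that direction, and finally choose the scales at which it is flat. Unless stated otherwise, constants depend only on the securities, the groups and their probabilities. In particular, they do not depend on the function $H$ below.

### B.1 A slow direction

Adding constants to the securities, we may assume $0\in U$. Let $Q$ be a closed ball centered at $0$ with $2Q\subset U$. Let $\alpha_0$ be the conjugate of the entropic risk $\log\big(|\Omega|^{-1}\sum_\omega e^{x\cdot\phi(\omega)}\big)$. The Hessian of this risk is positive definite and bounded. Hence $\alpha_0$ is $1/L$-strongly convex for some $L$, and $\nabla\alpha_0$ is Lipschitz on $2Q$.

Number the agents so that $1,\dots,j+1$ lie in no common group. With $e_i$ now the standard basis of $\mathbb R^d$, put
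$$v_i=e_i\ \ (i\le j),\qquad v_{j+1}=-(e_1+\dots+e_j),\qquad v_i=0\ \ (i>j+1).$$
These vectors sum to zero, and the nonzero ones within any single group are linearly independent.

Given a convex $C^1$ function $H:\mathbb R\to\mathbb R$, define
$$\alpha_i(\pi)=\alpha_0(\pi)+H(\langle v_i,\pi\rangle),$$
adding a constant so that $\min\alpha_i=0$. Each $\alpha_i$ is of Legendre type and $1/L$-strongly convex, with the same domain as $\alpha_0$. So $f_i=\alpha_i^*$ satisfies the axioms of Section 2.1 and has an $L$-Lipschitz gradient. In particular, (5) holds for all agents with this $L$. Liabilities and prices are related by
$$x_i=\nabla\alpha_0(\pi_i)+H'(\langle v_i,\pi_i\rangle)\,v_i.\tag{9}$$

Fix an equilibrium price $\pi\in Q$, with equilibrium allocation $x^*$. Write $v=(v_1,\dots,v_N)$, and define
$$\sigma(x)=\langle e_1,x_1-x_1^*\rangle,\qquad\Psi(b)=\Phi(x^*+bv).$$
The function $\Psi$ is positive and increasing for $b>0$.

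**Lemma 3.** *There is an $\varepsilon_0>0$ such that the following hold whenever $\pi^*(x)=\pi$ and $\Phi(x)\le\varepsilon_0$.*

*(i) If a trade takes $x$ to $x'$, then $|\sigma(x)-\sigma(x')|^2\le C(\Phi(x)-\Phi(x'))$.*

*(ii) If $0\le\sigma(x)\le b$ and $\Phi(x)\ge2\Psi(b)$, then $\Gamma(x)\ge c\,\Phi(x)$.*

*Proof.* We use the standard inequality for convex functions with $L$-Lipschitz gradient,
$$f_i(y)-f_i(y')-\langle\nabla f_i(y'),y-y'\rangle\ge|\nabla f_i(y)-\nabla f_i(y')|^2/(2L).$$
With (1), it gives $\sum_i|\pi_i-\pi|^2\le2L\Phi(x)$. For small $\varepsilon_0$, all prices before and after the trade thus lie in $2Q$.

(i) The members of the trading group $S$ end with a common price and preserve their total. The same inequality therefore gives $\sum_{i\in S}|\pi_i-\pi_i'|^2\le2LD$, where $D=\Phi(x)-\Phi(x')$. By (9), $x_i-x_i'=\xi_iv_i+O(\sqrt D)$ for some scalars $\xi_i$. Summing over $S$ gives $\sum_{i\in S}\xi_iv_i=O(\sqrt D)$. By linear independence each term is $O(\sqrt D)$, which proves (i).

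(ii) Likewise, $x_i-x_i^*=\xi_iv_i+O(\sqrt\Phi)$ for new scalars $\xi_i$. Summing over all agents shows that $\xi_1,\dots,\xi_{j+1}$ agree up to $O(\sqrt\Phi)$, and $\xi_1=\sigma+O(\sqrt\Phi)$. Hence the vectors $u_i=x_i-x_i^*-\sigma v_i$, which sum to zero, are $O(\sqrt\Phi)$. By convexity and (5),
$$\tfrac12\Phi\le\Phi-\Psi(\sigma)\le\sum_i\langle\pi_i-\pi_1,u_i\rangle\le C\sqrt{\Gamma\,\Phi}.\qquad∎$$

### B.2 Trajectories stay close to the slow direction

Let $0<b_0\le1$ and $b_l=2^{-l}b_0$. Call an allocation *$l$-good* if $\sigma\ge b_l/2$ and $\Phi\le2\Psi(b_l)$.

**Lemma 4.** *There is a $c_0>0$ with the following property. If $\sum_{l=0}^k\sqrt{\Psi(b_l)}/b_l\le c_0$, then the dynamic started at $x^*+b_0v$ visits a $k$-good allocation with probability at least $1/2$.*

*Proof.* The starting point is 0-good, and its surplus is at most $c_0^2\le\varepsilon_0$ when $c_0$ is small. By the strong Markov property and a union bound, it suffices to show that from an $l$-good state, with $l<k$, the probability of never reaching an $(l+1)$-good state is at most $C\sqrt{\Psi(b_l)}/b_l$.

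Put $b=b_{l+1}$, so that initially $\sigma\ge b$. By Lemma 3(i), each trade changes $\sigma$ by at most $C\sqrt{\Psi(b_l)}$, which is at most $b/8$ for small $c_0$. Let $\tau_1$ be the first time that $\sigma\le3b/4$; at this time $\sigma\in[5b/8,3b/4]$. Let $\tau_2\ge\tau_1$ be the first time from then on that $\sigma\notin[b/2,b]$ or $\Phi\le2\Psi(b)$. Both times are almost surely finite, since Theorem 1(a) with order 1 and the monotonicity of $\Phi$ give $x^t\to x^*$ almost surely.

For $\tau_1\le t<\tau_2$, Lemma 3(ii), (2) and Jensen's inequality give
$$\mathbb E\big[\sqrt{\Phi(x^{t+1})}\mid x^0,\dots,x^t\big]\le(1-c)\sqrt{\Phi(x^t)}.$$
Using Lemma 3(i) and summing the geometric series,
$$\mathbb E\sum_{t=\tau_1}^{\tau_2-1}|\sigma(x^{t+1})-\sigma(x^t)|\le C\,\mathbb E\sum_{t=\tau_1}^{\tau_2-1}\sqrt{\Phi(x^t)}\le C\sqrt{\Psi(b_l)}.$$
By Markov's inequality, this total movement exceeds $b/8$ with probability at most $C\sqrt{\Psi(b_l)}/b_l$. Otherwise $\sigma(x^{\tau_2})\in[b/2,b]$. Then $\Phi(x^{\tau_2})\le2\Psi(b)$, and $x^{\tau_2}$ is $(l+1)$-good. ∎

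### B.3 Choosing the scales

We take $H'$ to be a sum of staircases. The $n$-th has ramps of slope $s_n$ and rise $2a_n$, spaced $1/q_n$ apart. Let $a_n,s_n>0$ and integers $q_n\ge1$ satisfy
$$\frac{a_{n+1}}{a_n}\to0,\qquad \frac{s_{n+1}}{s_n}\to\infty,\qquad\sum_na_nq_n<\infty,\qquad\sum_n\frac{\log(1/a_{n+1})}{\sqrt{s_n}}<\infty.\tag{10}$$
Put $\delta_n=a_n/s_n$. For a sufficiently large $n_0$, define $H$ by integrating twice the function
$$H''(u)=\sum_{n\ge n_0}s_n\,\mathbf 1\{\mathrm{dist}(u,q_n^{-1}\mathbb Z)\le\delta_n\}.$$
On an interval of length $\lambda$, the $n$-th term has integral at most $2a_n(\lambda q_n+1)$. So $H''$ is locally integrable, and $H$ is convex and $C^1$.

Set $b_0=a_{n_0}/2$ and $x^0(\pi)=x^*+b_0v$, which is continuous in $\pi$. Let
$$E_n=\big\{\pi\in Q:\ \mathrm{dist}(\langle e_l,\pi\rangle,q_m^{-1}\mathbb Z)\le\delta_m/(2j)\ \text{ for }l\le j,\ n_0\le m\le n\big\}.$$

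**Lemma 5.** *There are $c_1,c>0$ such that, with $t_n=\lfloor c_1s_n\rfloor$, we have $\Delta_{t_n}(x^0(\pi))\ge c\,a_n^2/s_n$ for all large $n$ and all $\pi\in E_n$.*

*Proof.* We begin with an upper bound on $\Psi$. Let $n_0\le m\le n$ and $i\le j+1$. The number $\langle v_i,\pi\rangle$ is within $\delta_m/2$ of $q_m^{-1}\mathbb Z$, so $H''\ge s_m$ within distance $\delta_m/2$ of it. Hence $G_i(h)\ge\psi(\langle v_i,h\rangle)$, where $\psi(u)=s_mu^2/2$ for $|u|\le\delta_m/2$ and $\psi$ continues along its tangents outside that interval. Thus $G_i^*(bv_i)\le\psi^*(b)$, and (1) gives
$$\Psi(b)\le\frac{(j+1)\,b^2}{2s_m}\qquad\text{for }0\le b\le a_m/2.\tag{11}$$

Let $k$ be the first index with $b_k\le a_n/2$, so that $b_k>a_n/4$. At most $\log_2(1/a_{m+1})$ of the numbers $b_l$ lie in $(a_{m+1}/2,a_m/2]$. By (10) and (11), for large $n_0$,
$$\sum_{l=0}^k\frac{\sqrt{\Psi(b_l)}}{b_l}\le C\sum_{m\ge n_0}\frac{\log(1/a_{m+1})}{\sqrt{s_m}}\le c_0.$$
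By Lemma 4, with probability at least $1/2$ there is a time $\tau$ at which $\sigma\ge a_n/8$ and $\Phi\le Ca_n^2/s_n$. By Lemma 3(i) and the Cauchy–Schwarz inequality, the next $t_n$ trades change $\sigma$ by at most $Ca_n\sqrt{t_n/s_n}$. For small $c_1$, we therefore have $\sigma(x^{\tau+t_n})\ge a_n/16$.

It remains to bound the surplus from below when $\sigma\ge a_n/16$. Put $\lambda=\delta_n/64$, which is $o(a_n)$. On any interval of length $\lambda$, the integral of $H''$ is at most
$$\lambda\sum_{m=n_0}^ns_m+\sum_{m>n}2a_m(\lambda q_m+1)\le2\lambda s_n+o(a_n)=\frac{a_n}{32}+o(a_n).$$
The contribution of $\alpha_0$ to $G_1(\lambda e_1)$ is $O(\lambda^2)$. So $G_1(\lambda e_1)\le\lambda(a_n/32+o(a_n))$, uniformly in $\pi\in Q$. By (1) and Fenchel's inequality,
$$\Phi\ge\lambda\sigma-G_1(\lambda e_1)\ge\lambda\big(a_n/32-o(a_n)\big)\ge c\,a_n^2/s_n .$$
Since $\Phi(x^{t_n})\ge\Phi(x^{\tau+t_n})$, the lemma follows. ∎

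*Proof of Theorem 2(a).* Take $q_n=1$ and $a_n=1/n!$. Let $s_n$ grow fast enough that (10) holds and $\eta_{t_n}\le a_n^{j+3}$. The set $E_n$ contains
$$E_n'=\{\pi\in Q:\ |\langle e_l,\pi\rangle|\le\delta_n/(2j)\text{ for }l\le j\},$$
which contains $0$ and has volume at least $c(a_n/s_n)^j$. By Lemma 5, the expected surplus at time $t_n$ is at least $ca_n^2/t_n$ at the center of $Q$, and at least $ca_n^{j+2}/t_n^{j+1}$ on average. For large $n$, both exceed the required bounds. ∎

*Proof of Theorem 2(b).* Put $\theta=(\beta-1)/(\beta+1)$, and take
$$q_n=2^{n!},\qquad a_n=\frac1{n^2q_n},\qquad s_n=\Big(\frac n{a_n^2}\Big)^{1/(\beta-1)}.$$
Then (10) holds and $\delta_n=q_n^{-1/\theta+o(1)}$. For $\pi\in\bigcap_nE_n$, Lemma 5 bounds $t_n^\beta\Delta_{t_n}$ below by a constant multiple of $a_n^2s_n^{\beta-1}=n$. So $\Delta_t$ is not $O(t^{-\beta})$ at these prices.

We bound the dimension of this intersection by a standard Cantor construction (Falconer 2003, Examples 4.6 and 4.7). Suppose that each interval of level $n-1$ contains at least $m_n\ge2$ intervals of level $n$, separated by gaps of at least $g_n$, where $g_n$ decreases and the lengths tend to zero. Then the limit set has Hausdorff dimension at least
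$$\liminf_n\frac{\log\prod_{l<n}m_l}{-\log(m_ng_n)}.$$

Start with the interval of radius $\delta_{n_0}/(2j)$ about $0$. At level $n$, keep the intervals of radius $\delta_n/(2j)$ centered on $q_n^{-1}\mathbb Z$ that lie inside an interval of the previous level. For large $n_0$ we may take $m_n=\lfloor q_n\delta_{n-1}/(2j)\rfloor$ and $g_n=1/(2q_n)$. The numerator above is at least $(1-o(1))\log q_{n-1}$, and the denominator is $(1/\theta+o(1))\log q_{n-1}$. The limit set $F$ thus has dimension at least $\theta$.

Finally, $\bigcap_nE_n$ contains the product of $F^j$ with a small cube of dimension $d-j$. Hausdorff dimension is superadditive under products (Falconer 2003, Product formula 7.2). The dimension is therefore at least $j\theta+d-j=d-2j/(\beta+1)$. ∎

*Averaging over total liabilities.* We close by justifying the last remark of Section 5, using the market from part (a). Let $J$ be diagonal, with its first $j$ entries equal to $s_n$ and the others equal to $1/L$. On the convex set $E_n'$, the function $\alpha(\pi)-\frac12\langle J\pi,\pi\rangle$ is convex. So $u\mapsto J^{-1/2}\nabla\alpha(J^{-1/2}u)$ does not decrease distances on $J^{1/2}E_n'$, and
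$$\mathrm{vol}\,\nabla\alpha(E_n')\ge\det J\cdot\mathrm{vol}\,E_n'\ge c\,a_n^j.$$
If the total liability is uniform on $\nabla\alpha(Q)$, Lemma 5 shows that the average surplus at time $t_n$ is at least $c\,a_n^{j+2}/(t_n\,\mathrm{vol}\,\nabla\alpha(Q))$. This exceeds $\eta_{t_n}/t_n$ for all large $n$.
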